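# Memory as a Resource for Privacy: Fisher Information Limits for Batteries with Finite-State Controllers

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ideal battery of capacity $c$, without rate limits, masks the consumption of a household over $T$ time steps. Its controller reads the state of charge exactly, does not observe the consumption, and has $M$ internal states. We prove that the trace of the Fisher information revealed by the meter is at least $(\pi e/\sqrt6)\,T^{3/2}/(cM)^2$ for every such controller, including nonlinear and time-varying ones. For fixed $\epsilon>0$ and $M\le T^{1/4-\epsilon}$, we construct controllers that attain this bound up to a factor polylogarithmic in $M$ and independent of $T$. In particular, the best controller without memory leaks $\Theta(T^{3/2}/c^2)$, whereas the greedy policy of Farokhi and Sandberg leaks $\Theta(T^2/c^2)$. The lower bound follows from a sharp inequality between the Fisher information about a constant offset and about an alternating offset.**

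***Index Terms*—Smart Meter Privacy; Fisher Information; Hidden Markov Models; Common Information.**

## I. Introduction

A household can hide its consumption from a smart meter by charging and discharging a battery at random. Farokhi and Sandberg [1] proposed choosing the charging policy to minimize the trace of the Fisher information matrix $\mathcal I$ of the readings. They later extended this criterion to other forms of constrained noise [2]. Their greedy policy draws a fresh state of charge at every step, and is stated in [1, Corollary 1] to be optimal for every horizon. Its practical appeal is that it needs to remember nothing except the charge in the battery.

We show that this policy is not optimal for long horizons. A change in consumption at one instant shifts all later cumulative readings, so an adversary can average independent noise away. To prevent this, the state of charge has to fluctuate on several time scales, and the controller has to keep track of them. How far the results of [1] can be improved therefore depends on the memory of the controller.

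Memory has been studied for other measures of privacy. For mutual information and independent, identically distributed demands, a policy based on the current demand and charge is optimal [3]. In differentially private continual counting, the binary tree mechanism [4], [5] uses noise on many scales, and its maximum error was recently shown to have optimal order [6]. Noise generators with few real-valued registers are constructed in [7], and space lower bounds for online convolution are proved in [8]. Space lower bounds for other private streaming tasks appear in [9]. These results do not cover a nonlinear controller that has finitely many hidden states together with one analog register, the battery, whose content is itself the noise.

In this paper, $J(T,M)$ denotes the infimum of $\mathrm{Tr}(\mathcal I)$ over controllers that have $M$ internal states and do not observe the consumption. For an ideal battery without rate limits, we prove that

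$$\frac{\pi e}{\sqrt6}\;\le\;\frac{(cM)^2}{T^{3/2}}\,J(T,M)\;\le\;(Cd\ln 2M)^{2d+1}. \tag{1}$$

The lower bound holds for all $T$ and $M$. The upper bound holds for every integer $d\ge1$ such that $M\le T^{d/(4d+4)}$, with an absolute constant $C$. In this range, and up to the stated factor, $M$ states of memory are worth as much as an $M$-fold larger battery. To the best of our knowledge, no memory-dependent bound was previously available for this problem.

The proof of the lower bound measures memory by a variant of Wyner's common information [10]. It adapts the rotation method of Lieb [11] and Geng and Nair [12] to reduce arbitrary controllers to stationary Gaussian vectors. One step, (6) below, is a vector analogue of a bound of Sula and Gastpar [13]. The construction is a hierarchy in the spirit of [4], [5], with correlation inside each layer. It is discretized by the Poisson summation argument used for lattice Gaussians [14].

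Section II formulates the problem. Section III proves the lower bound, and Section IV constructs the policies. Section V treats controllers that measure the consumption. Section VI evaluates the bounds, and Section VII concludes the paper.

## II. Problem Formulation

As in [1], the consumption is a deterministic vector $s\in\mathbb R^T$, the energy drawn from the battery is $b\in\mathbb R^T$, and the meter reports $x=s-b$. The state of charge $y_k=c_0-\sum_{i\le k}b_i$ must lie in $[0,c]$. Until Section V, the law of $b$ does not depend on $s$.

*Definition 1:* An *$M$-state policy* is a Markov chain $(y_k,m_k)_{k=1}^T$ on $[0,c]\times\{1,\dots,M\}$, with an arbitrary initial law and arbitrary time-dependent transition kernels.

The controller thus has a clock, private randomness, and unlimited computation within a step. Only the charge $y_k$ and the hidden memory $m_k$ are carried to the next step.

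For a random vector $X\in\mathbb R^N$, define the Fisher information in the direction $v$ by

$$F_X(v):=\sup_g\ \mathbb E\{2\,\partial_vg(X)-g(X)^2\},$$

where $g$ ranges over bounded smooth functions with bounded gradient. Let $\mathrm{Tr}\,F_X:=\sum_iF_X(e_i)$, where the $e_i$ are the coordinate vectors. This sum is finite exactly when $X$ has a density $f$ with $\sqrt f$ in the Sobolev space $H^1$. In that case, $F_X(v)=\int(\partial_vf)^2/f$ is a quadratic form in $v$. By its definition, $F_X(v)$ is lower semicontinuous under weak convergence, and

$$F_{OX}(Ov)\le F_X(v)\quad\text{for every linear map }O. \tag{2}$$

Let $u_j$ be the indicator vector of $\{j,\dots,T\}$. A change in $b_j$ moves $y$ along $-u_j$, so

$$\mathrm{Tr}(\mathcal I)=\sum_{j=1}^TF_y(u_j).$$

*Problem 1:* Determine the infimum $J(T,M)$ of $\mathrm{Tr}(\mathcal I)$ over all $M$-state policies.

This is [1, Problem 2] with a constraint on memory. Our lower bound needs no smoothness assumption. The policies that we construct have twice continuously differentiable densities that vanish on the boundary of the feasible set, as [1, Assumption 1] requires.

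Throughout, $h$ denotes differential entropy, $I(\cdot\,;\cdot)$ denotes mutual information, and $C$ denotes an absolute constant that may change between occurrences. We use three classical facts [15]. Let $X,Y\in\mathbb R^N$ be independent, with finite second moments and entropies, and let $G_0$ be an independent standard Gaussian vector.

- *Stam's inequality:* $e^{2h(X)/N}\,\mathrm{Tr}\,F_X\ge2\pi eN$.
- *A consequence of de Bruijn's identity:* $0\le h(X+\sqrt t\,G_0)-h(X)\le(t/2)\,\mathrm{Tr}\,F_X$ for $t>0$.
- *The entropy power inequality:* $2h((X-Y)/\sqrt2)\ge h(X)+h(Y)$.

*Lemma 1:* If $X_i$ converges weakly to $X$, and $\mathbb E\|X_i\|_2^2$ and $\mathrm{Tr}\,F_{X_i}$ are bounded, then $h(X_i)\to h(X)$.

*Proof:* The limit satisfies the same bounds by lower semicontinuity. By the second fact, it suffices to prove the claim after adding $\sqrt t\,G_0$ for a fixed $t>0$. The resulting densities $f_i$ are uniformly bounded and converge pointwise. Fix $p\in(N/(N+2),1)$. Then $|f_i\ln f_i|$ is at most a fixed multiple of $f_i^p$. Hölder's inequality and the moment bound give $\int_{\|\xi\|>\rho}f_i^p\,\mathrm d\xi\to0$ as $\rho\to\infty$, uniformly in $i$. Bounded convergence on balls completes the proof. ∎

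## III. Lower Bound for Policies with Finite Memory

### A. Constant and Alternating Offsets

Let $N=2r\ge2$, and index the entries of $X\in\mathbb R^N$ modulo $N$. Removing $B_j=\{j,j+r\}$ splits the cycle into the arcs

$$P_j=\{j+1,\dots,j+r-1\},\qquad Q_j=\{j-1,\dots,j-r+1\}.$$

Put $D_j=P_j\cup Q_j$. A *separator* at $j$ is a random vector $U_j$ such that $X_{B_j}$ is a function of $U_j$, and $X_{P_j}$ and $X_{Q_j}$ are independent given $U_j$. Its *cost* is

$$\Psi_j:=h(X)-h(X_{D_j}|U_j)=h(X_{B_j})+I(X;U_j|X_{B_j}).$$

An empty vector has entropy zero. Let $\mathbb 1=(1,\dots,1)$ and $a=(1,-1,\dots,1,-1)$.

*Theorem 1:* Let $X$ have finite second moments and finite Fisher information. For any separators $U_1,\dots,U_N$,

$$\sqrt{F_X(\mathbb 1)\,F_X(a)}\ \ge\ 2\pi eN\exp\Big(-\frac1N\sum_{j=1}^N\Psi_j\Big). \tag{3}$$

Equality holds if the entries of $X$ are independent Gaussians of equal variance and $U_j=X_{B_j}$.

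*Proof:* The equality case follows by substitution. For the inequality, we may assume that all costs are finite.

Call $(X,U_1,\dots,U_N)$ a *configuration* if it satisfies the hypotheses and has finite costs. Fix $\alpha,\beta,\varepsilon>0$ and define

$$\Phi(X,U):=\alpha F_X(\mathbb 1)+\beta F_X(a)+\varepsilon\big(\mathrm{Tr}\,F_X+\mathrm{Tr}\,\mathrm{Cov}X\big)+\frac1N\sum_j\Psi_j .$$

This functional is invariant under translations and cyclic shifts. By Stam's inequality and (2),

$$\Psi_j\ge h(X_{B_j})\ge\ln(4\pi e/\mathrm{Tr}\,F_X).$$

Hence the infimum $\Phi^*$ over configurations is finite, and an upper bound on $\Phi$ bounds both $\mathrm{Tr}\,F_X$ and $\mathrm{Tr}\,\mathrm{Cov}X$.

*Step 1 (Rotation).* Take independent configurations $(X',U')$ and $(X'',U'')$. Put $X^\pm=(X'\pm X'')/\sqrt2$ and $U_j=(U'_j,U''_j)$. We claim that

$$\Phi(X^+,U)+\Phi^*\le\Phi(X',U')+\Phi(X'',U''). \tag{4}$$

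Given $U_j$, both $X^\pm_{B_j}$ are known, and $(X^+_{P_j},X^-_{P_j})$ is independent of $(X^+_{Q_j},X^-_{Q_j})$. So $U_j$ is a separator for $X^+$. Conditioning further on $X^+$ conditions each of these two pairs on its own first component, which preserves their independence. Thus $U_j$ is also a separator for $X^-$ under almost every conditional law given $X^+$.

Rotation invariance of entropy and the chain rule give

$$h(X')+h(X'')=h(X^+)+h(X^-|X^+),$$

$$h(X'_{D_j}|U'_j)+h(X''_{D_j}|U''_j)=h(X^+_{D_j}|U_j)+h(X^-_{D_j}|U_j,X^+).$$

Each term on the right is finite, since the left sides are finite and second moments bound each term from above. Subtracting, the cost for $X^+$ plus the mean conditional cost for $X^-$ equals the sum of the two original costs.

The pair $(X^+,X^-)$ has Fisher information $(F_{X'}(v)+F_{X''}(v))/2$ in each of the directions $(v,0)$ and $(0,v)$. The first is at least $F_{X^+}(v)$ by (2). The second equals the mean of the conditional Fisher information of $X^-$ given $X^+$, by Fubini's theorem. Finally,

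$$\mathrm{Cov}X^++\mathbb E\,\mathrm{Cov}(X^-|X^+)\preceq\mathrm{Cov}X'+\mathrm{Cov}X''.$$

Therefore $\Phi(X^+,U)$ plus the mean of $\Phi$ over the conditional laws of $(X^-,U)$ is at most the right side of (4). Almost every one of these laws is a configuration, so that mean is at least $\Phi^*$. This proves (4).

*Step 2 (A stationary Gaussian limit).* Let $\mathcal L$ be the set of weak limits of the law of $X$ along sequences of centered configurations with $\Phi\to\Phi^*$. The moment bound shows that $\mathcal L$ is nonempty, and that its members are centered with finite second moments. It is invariant under the cyclic shift $\Pi$, and it is weakly closed by a diagonal argument. By (4), if two independent vectors have laws in $\mathcal L$, then so does their sum divided by $\sqrt2$.

Let $X^{(1)},X^{(2)},\dots$ be independent with a common law in $\mathcal L$. By induction, the law of $2^{-k/2}\sum_{i=1}^{2^k}\Pi^iX^{(i)}$ belongs to $\mathcal L$ for every $k$. By the central limit theorem, $\mathcal L$ contains the law of a Gaussian vector $G$ with circulant covariance. Its Fisher information is finite by lower semicontinuity, so the covariance is nonsingular.

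Write $\kappa_l=\kappa_{N-l}>0$ for the eigenvalue of this covariance at frequency $2\pi l/N$. Then

$$F_G(\mathbb 1)=N/\kappa_0,\qquad F_G(a)=N/\kappa_r. \tag{5}$$

*Step 3 (Reflection).* Define $O_jX:=\big((X_{j+i}-X_{j-i})/\sqrt2\big)_{i=1}^{r-1}$. For every configuration, the entropy power inequality conditional on $U_j$ gives $2h(O_jX)\ge2h(O_jX|U_j)\ge h(X_{D_j}|U_j)$. Hence

$$\Psi_j\ge h(X)-2h(O_jX). \tag{6}$$

The rows of $O_j$ form an orthonormal basis of the vectors that are odd under reflection about $j$. This space is spanned by the eigenvectors $(\sin(2\pi l(k-j)/N))_k$ for $l=1,\dots,r-1$. All eigenvalues except two therefore cancel:

$$h(G)-2h(O_jG)=\frac12\sum_{l=0}^{N-1}\ln(2\pi e\kappa_l)-\sum_{l=1}^{r-1}\ln(2\pi e\kappa_l)=\ln\big(2\pi e\sqrt{\kappa_0\kappa_r}\big).$$

Take a minimizing sequence whose laws converge to that of $G$. By (2), Lemma 1 applies to both entropies in (6). Together with (5) and lower semicontinuity, this gives

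$$\Phi^*\ge\frac{\alpha N}{\kappa_0}+\frac{\beta N}{\kappa_r}+\ln\big(2\pi e\sqrt{\kappa_0\kappa_r}\big)\ge1+\ln\big(4\pi eN\sqrt{\alpha\beta}\big).$$

The last step minimizes over $\kappa_0,\kappa_r>0$. Apply this bound to the given configuration with $\alpha=1/(2F_X(\mathbb 1))$ and $\beta=1/(2F_X(a))$. Letting $\varepsilon\to0$ yields (3). ∎

### B. Application to Batteries

The information about an alternating offset can be much larger than $\mathrm{Tr}(\mathcal I)$. We avoid this loss by applying Theorem 1 to a random subset of the time instants.

*Theorem 2:* For all $T,M\ge1$,

$$J(T,M)\ge\max\Big\{\frac{\pi e}{\sqrt6}\,\frac{T^{3/2}}{(cM)^2},\ \frac{2\pi eT}{c^2}\Big\}.$$

*Proof:* Consider a policy with finite $\mathrm{Tr}(\mathcal I)$. Put $f_j=F_y(u_j)$ and $S_j=\sum_{k\ge j}f_k$, with $u_{T+1}=0$. Since $h(y_T)\le\ln c$, inequality (2) and Stam's inequality give $f_j\ge F_{y_T}(1)\ge2\pi e/c^2$ for $j\le T$. This proves the second bound.

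Let $t_1<\dots<t_N$ be any times, with $N=2r$, and set $X_i=y_{t_i}$. Given the states of a Markov chain at two times, its trajectory between them is independent of its trajectory outside them. Hence

$$U_i=(y_{t_i},m_{t_i},y_{t_{i+r}},m_{t_{i+r}})$$

is a separator, with indices taken modulo $N$. Its cost is at most $2\ln c+2\ln M$. Theorem 1 gives

$$F_X(\mathbb 1)F_X(a)\ge(2\pi eN)^2/(cM)^4. \tag{7}$$

Fix $j<T$. Let $v_j,\dots,v_T$ be independent uniform signs, and set $v_k=0$ for $k<j$. Select the times $k\in\{j,\dots,T\}$ at which $v_k$ differs from its cyclic successor in this window. Their number $N$ is even and has mean $(T-j+1)/2$.

Projection onto the selected times maps $u_j$ to $\mathbb 1$ and $v$ to $\pm a$. So, for each realization of $v$, (2) and (7) give

$$f_j\,F_y(v)\ge(2\pi eN)^2/(cM)^4,$$

which is trivial if $N=0$. Since $e_k=u_k-u_{k+1}$, averaging over the signs gives

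$$\mathbb E\,F_y(v)=\sum_{k=j}^TF_y(e_k)\le2(S_j+S_{j+1}).$$

Using $f_j=S_j-S_{j+1}$ and $\mathbb EN^2\ge(\mathbb EN)^2$, we obtain

$$2(S_j^2-S_{j+1}^2)\ge(\pi e)^2(T-j+1)^2/(cM)^4.$$

This also holds for $j=T$, because $f_T\ge2\pi e/c^2$. Summing over $j$ gives $2S_1^2\ge(\pi e)^2T^3/(3(cM)^4)$, and $S_1=\mathrm{Tr}(\mathcal I)$. ∎

*Remark 1:* The proof uses the number of states only to bound the Shannon entropy of $m_k$. Theorem 2 therefore also holds for a countable memory whose entropy is at most $\ln M$ at each time.

## IV. Nearly Optimal Privacy-Preserving Policies

### A. Policies without Memory

We work on $[-\pi/2,\pi/2]$ and map this interval affinely onto $[0,c]$. Let $\psi=\cos^4$ on the interval and $\psi=0$ outside it. Let $\varphi_\sigma$ be the centered Gaussian density with variance $\sigma^2=1/(4\sqrt T)$, and put $\psi_\sigma=\varphi_\sigma*\psi$ and $Z=\int\psi\psi_\sigma$. Draw $y_1$ with density $\psi\psi_\sigma/Z$, and then draw $y_k$ with conditional density

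$$\varphi_\sigma(y_k-y_{k-1})\,\psi(y_k)/\psi_\sigma(y_{k-1}). \tag{8}$$

*Theorem 3:* The policy (8) satisfies $\mathrm{Tr}(\mathcal I)\le\pi^2(8T^{3/2}+6T+13)/c^2$.

*Proof:* The density of $(y_1,y_2)$ is symmetric, so the chain is stationary. Plancherel's theorem and $\sigma^2\le1/4$ give

$$Z\ge\int\psi^2-\frac{\sigma^2}2\int\psi'^2=\frac{35\pi}{128}-\frac{5\pi\sigma^2}{16}\ge\frac{25\pi}{128}.$$

Let $\lambda=\psi'/\psi=-4\tan$. Since $\lambda'^2\psi=16$ and $\int\psi_\sigma=3\pi/8$, we have $\mathbb E\lambda'(y_k)^2\le6\pi/Z<32$.

The score in the direction $u_j$ is $\xi_j+\sum_{k>j}\zeta_k$. Here $\xi_j$ is the derivative in $y_j$ of the logarithm of the conditional density of $y_j$, and

$$\zeta_k=\lambda(y_k)-\mathbb E\{\lambda(y_k)|y_{k-1}\}.$$

These terms are martingale differences, so they are orthogonal.

For a density $e^{-V}$ on an interval with $V''\ge\sigma^{-2}$, the Brascamp–Lieb inequality [16] gives $\mathrm{Var}\,\lambda\le\sigma^2\mathbb E\lambda'^2$. Applying it to (8) gives $\mathbb E\zeta_k^2\le32\sigma^2$.

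For $j\ge2$, integration by parts gives $\mathbb E\xi_j^2=\sigma^{-2}+\mathbb E|\lambda'(y_j)|\le4\sqrt T+6$. For $j=1$, we have $\xi_1=\lambda(y_1)+\mathbb E\{\lambda(y_2)|y_1\}$ and $\lambda^2=4|\lambda'|-16$, so $\mathbb E\xi_1^2\le4(4\sqrt{32}-16)<27$.

The sum over $j$ is at most $27+(T-1)(8\sqrt T+6)\le8T^{3/2}+6T+13$. Rescaling multiplies it by $\pi^2/c^2$. ∎

*Remark 2:* Under the greedy policy of [1], the $y_k$ are independent and each has Fisher information $4\pi^2/c^2$. Its trace is therefore $2\pi^2T(T+1)/c^2$, which exceeds the bound of Theorem 3 for every $T\ge21$. So [1, Corollary 1] fails for these horizons. In the variables $y$, the Laplacian in $b$ equals $\sum_{k,l}\min(k,l)\,\partial_{y_k}\partial_{y_l}$, and the separation of variables in [1, Remark 4] omits the mixed derivatives.

### B. Policies with Memory

We start from a Gaussian hierarchy, restrict its hidden variables to a finite grid, and then confine the charge to a bounded interval.

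Fix integers $d\ge1$, $n\ge2$, and $\tau\ge1$. Put $R=n^{2d}$ and $T_0=\tau R$. We first describe one block, with times $0,\dots,T_0-1$. Define

$$L_0=1,\quad n_0=\tau,\qquad L_\ell=\tau n^{2\ell-1},\quad n_\ell=n\quad(1\le\ell\le d).$$

Consider a graph with vertices $(\ell,i)$, where $0\le\ell\le d$ and $0\le i<T_0/L_\ell$. The vertex $(\ell,i)$ lies in layer $\ell$. It *starts* at time $iL_\ell$ and is *active* for $L_\ell$ steps. The edges are as follows.

- Consecutive vertices of layer $\ell$ are joined with weight $n_\ell$.
- If $\ell<d$ and $n_\ell$ divides $i$, then $(\ell,i)$ is joined with weight one to the vertex of layer $\ell+1$ that is active at time $iL_\ell$.
- The vertex $(d,0)$ is joined with weight one to a ground vertex, whose value is zero.

Each vertex above layer zero has $n$ neighbors in the layer below. The number of such vertices is $H=n+n^3+\dots+n^{2d-1}\le R$.

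Assign values $y\in\mathbb R^{T_0}$ to layer zero and $z\in\mathbb R^H$ to the other layers. Let $\mathcal E(y,z)$ be the weighted sum of squared differences across the edges, and let $q$ be the Gaussian density proportional to $e^{-\mathcal E/2}$. Write $F_q$ for the Fisher information of its $y$-marginal. Within a block, $u_j$ is the indicator of the times $k\ge j$.

*Lemma 2:* The following hold under $q$.

1. Each coordinate has variance at most $2(d+1)$, and $\mathrm{Var}(y_k-y_l)\le|k-l|/\tau$.
2. $F_q(\mathbb 1)\le1$, and $F_q(u_j)\le\tau+2dn$ for every $j$.
3. Given $y$, the vector $z$ is Gaussian with a precision matrix $K$ of norm at most $8n$. Its mean $\mu(y)$ is linear in $y$ and satisfies $\|\mu(y)\|_\infty\le\|y\|_\infty$.

*Proof:* The variance of a linear form is the supremum of its square divided by $\mathcal E$. By the Cauchy–Schwarz inequality, the variance of the difference between two vertex values is at most the sum of reciprocal weights along any path joining them. From any vertex, the next layer (or the ground, from layer $d$) is reached along a path for which this sum is at most two. The path within layer zero gives the bound for $y_k-y_l$. This proves the first claim.

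By (2), $F_q(v)$ is at most the value of $\mathcal E$ at any extension of $v$ to the other layers. Extending $\mathbb 1$ by ones gives the value one. For $j\ge1$, extend $u_j$ by the indicator of the vertices that start at time $j$ or later. At most one edge within each layer has unequal ends, and these edges contribute at most $\tau+dn$. An edge between layers has unequal ends only if its upper vertex is active at time $j$. These edges contribute at most $dn$.

Finally, $K$ is a principal submatrix of the graph Laplacian, with diagonal entries at most $3n+1\le4n$. Its norm is at most twice this. The conditional mean is the harmonic extension of $y$ and the ground value, so it obeys the maximum principle. ∎

For a sufficiently large absolute constant $C_0$, set

$$\Lambda=C_0\ln R,\quad A=4\sqrt{(d+1)\Lambda},\quad\delta=(n\Lambda)^{-1/2},\quad\mathcal G=\delta\mathbb Z\cap[-3A,3A].$$

None of these depends on $\tau$. The next lemma shows that restricting $z$ to the grid has little effect on the law of $y$.

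*Lemma 3:* Let $w(y)=\delta^H\sum_{z\in\mathcal G^H}q(z|y)$. If $\|y\|_\infty\le2A$ and $\|v\|_\infty\le1$, then $1/2\le w(y)\le2$ and $|\partial_vw(y)|\le1$.

*Proof:* Let $\varphi$ be the centered Gaussian density with precision $K$. Poisson summation gives

$$\theta(\mu):=\delta^H\sum_{z\in(\delta\mathbb Z)^H}\varphi(z-\mu)=\sum_{\xi\in\mathbb Z^H}e^{-2\pi^2\xi^\top K^{-1}\xi/\delta^2}\cos(2\pi\xi^\top\mu/\delta).$$

The coefficient at $\xi$ is at most $e^{-2\Lambda\|\xi\|_2^2}$. Moreover, $\|\xi\|_1\le e^{\Lambda\|\xi\|_2^2}$ and

$$\sum_{\xi\ne0}e^{-\Lambda\|\xi\|_2^2}\le(1+3e^{-\Lambda})^R-1\le6Re^{-\Lambda}.$$

Since $\|\mu(v)\|_\infty\le1$, it follows that

$$|\theta-1|\le6Re^{-\Lambda},\qquad|\partial_v[\theta(\mu(y))]|\le12\pi R\sqrt{n\Lambda}\,e^{-\Lambda}. \tag{9}$$

In particular, $\theta\le2$ everywhere. Completing the square then gives, for all $t\in\mathbb R^H$,

$$\delta^H\sum_{z\in(\delta\mathbb Z)^H}\varphi(z-\mu)\,e^{t^\top(z-\mu)}\le2e^{t^\top K^{-1}t/2}. \tag{10}$$

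Every lattice point outside $\mathcal G^H$ satisfies $\|z-\mu(y)\|_\infty>A$. The diagonal entries of $K^{-1}$ are conditional variances, so they are at most $2(d+1)$. By (10) and Chernoff's bound, the omitted mass satisfies $0\le\theta(\mu(y))-w(y)\le4Re^{-4\Lambda}$.

The logarithmic derivative of $\varphi(z-\mu(y))$ along $v$ is $Y=(z-\mu(y))^\top K\mu(v)$. Put $\eta^2=\mu(v)^\top K\mu(v)\le8R^2$. If $\eta=0$, then $Y=0$. Otherwise, use (10) with $t=\pm K\mu(v)/\eta$, together with $(Y/\eta)^2\le e^{Y/\eta}+e^{-Y/\eta}$. This gives $\delta^H\sum_z\varphi(z-\mu(y))Y^2\le4\sqrt e\,\eta^2\le53R^2$.

By the Cauchy–Schwarz inequality, the derivative of the omitted mass is at most $15R^{3/2}e^{-2\Lambda}$ in modulus. For large $C_0$, this bound, the omitted mass, and both bounds in (9) are at most $1/4$. ∎

It remains to confine the charge. A cutoff of fixed strength at every time step would make $A$ depend on $\tau$, so we use a time-averaged barrier. Let $V(t)=(2-t)^{-4}+(2+t)^{-4}$ for $|t|<2$, and $V(t)=\infty$ otherwise. Define

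$$W(y)=\frac1{T_0}\sum_{k=0}^{T_0-1}V(y_k/A).$$

The function $e^{-W}$ is smooth and vanishes outside $(-2A,2A)^{T_0}$. Products containing it are taken to be zero there.

*Lemma 4:* We have $\mathbb E_q\,e^{-W}\ge e^{-2}/2$. If $\|v\|_\infty\le1$, then $\mathbb E_q\{e^{-W}(\partial_vW)^2\}\le2$.

*Proof:* In layer zero, only $y_0,y_\tau,\dots,y_{(R-1)\tau}$ are joined to another layer. Given these values, the path between two consecutive ones is their linear interpolation plus a sampled standard Brownian bridge on $[0,1]$. After the last one, its increments are those of a sampled Brownian motion on $[0,1]$.

By Lemma 2, each of the $R$ values exceeds $A/2$ in modulus with probability at most $2e^{-\Lambda}$. The supremum of each of the $R$ fluctuations does so with probability at most $2e^{-A^2/8}\le2e^{-\Lambda}$. Hence

$$\mathbb P\{\|y\|_\infty>A\}\le4Re^{-\Lambda}\le1/2. \tag{11}$$

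If $\|y\|_\infty\le A$, then $W\le2$ and $|\partial_vW|\le4/A\le1$. In particular, the first claim holds.

Now suppose that $\Delta:=2-\|y\|_\infty/A\in(0,1)$. Since $|V'(t)|\le4V(t)/(2-|t|)$ and $A\ge4$, we have $|\partial_vW|\le W/\Delta$. Define

$$\Gamma=\max\Big\{1,\ \max_{k\ne l}\frac{|y_k-y_l|}{(|k-l|/T_0)^{1/3}}\Big\}.$$

At least $T_0(\Delta/\Gamma)^3$ time instants lie within distance $T_0(\Delta/\Gamma)^3$ of a maximizer of $|y_k|$. At each of them, $2-|y_k|/A\le2\Delta$. Therefore

$$W\ge(\Delta/\Gamma)^3(2\Delta)^{-4}=1/(16\Gamma^3\Delta).$$

It follows that $|\partial_vW|\le16\Gamma^3W^2$, and so $e^{-W}(\partial_vW)^2\le C\Gamma^6$.

Kolmogorov's criterion [17, Theorem I.2.1] has the following consequence. If a continuous centered Gaussian process on $[0,1]$ has increment variances at most $CR|t-t'|$, then its Hölder seminorm of exponent $1/3$ has twelfth moment at most $CR^6$. By Lemma 2, this applies to the linear interpolation of $k/T_0\mapsto y_k$, extended as a constant after the last point. By (11) and the Cauchy–Schwarz inequality,

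$$\mathbb E_q\{e^{-W}(\partial_vW)^2\}\le1+C(R^7e^{-\Lambda})^{1/2}\le2$$

when $C_0$ is large enough. ∎

*Theorem 4:* There is an absolute constant $C$ such that, for every integer $d\ge1$ and every $M\le T^{d/(4d+4)}$,

$$J(T,M)\le(Cd\ln2M)^{2d+1}\,\frac{T^{3/2}}{(cM)^2}.$$

*Proof:* On $\mathbb R^{T_0}\times\mathcal G^H$, take the law proportional to $e^{-W(y)}q(y,z)$. Let $m_k$ list the $d$ entries of $z$ that are active at time $k$.

The law of $(y_k,m_k)_k$ is a product of factors, each involving at most two consecutive times. Indeed, the ends of an edge within a layer are active at consecutive times, and the ends of an edge between layers are active at a common time. The barrier factors over time. The requirement that an active vertex keeps its value also links only consecutive times. So $(y_k,m_k)$ is a Markov chain, and $m_k$ takes at most $|\mathcal G|^d$ values, where

$$|\mathcal G|\le7A/\delta=28\Lambda\sqrt{(d+1)n}. \tag{12}$$

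The density of $y$ is $e^{-W}w\,q(y)/Z_0$, where $Z_0\ge e^{-2}/4$ by Lemmas 3 and 4. Its score is the sum of the logarithmic derivatives of the three factors. The same lemmas give, for $\|v\|_\infty\le1$,

$$F_y(v)\le\frac6{Z_0}\big(F_q(v)+2+4\big)\le C(F_q(v)+1).$$

Concatenate independent blocks, keep the first $T$ steps, and map $[-2A,2A]$ affinely onto $[0,c]$. The result is a $|\mathcal G|^d$-state policy. Fisher information adds over independent blocks, and by (2) the truncation cannot increase it. Each $u_j$ is a step in one block and a constant in at most $T/T_0$ later blocks. By Lemma 2,

$$\mathrm{Tr}(\mathcal I)\le\frac{CA^2T}{c^2}\Big(\tau+dn+\frac T{\tau n^{2d}}\Big).$$

With $\tau=\lceil\sqrt T/n^d\rceil$, this becomes

$$c^2\,\mathrm{Tr}(\mathcal I)\le Cd\Lambda\,T\big(\sqrt T/n^d+dn\big). \tag{13}$$

It remains to choose $n$. Put $\Theta=784(d+1)(4C_0\ln2M)^2$ and $n=\lfloor M^{2/d}/\Theta\rfloor$. If $n<2$, then $M^2<(2\Theta)^d$, and Theorem 3 already gives the claim.

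If $n\ge2$, then $R\le M^4$, so $\Lambda\le4C_0\ln2M$. By (12), $|\mathcal G|^2\le\Theta n\le M^{2/d}$, and the policy uses at most $M$ states. Also, $n^d\ge M^2/(2\Theta)^d$, and the hypothesis on $M$ gives $n\le M^{2/d}\le\sqrt T/M^2$. Substituting these bounds into (13) completes the proof. ∎

Theorems 2 and 4 establish (1). They also determine the growth exponent for every polynomial number of states.

*Corollary 1:* If $T\to\infty$ and $\ln M/\ln T\to\nu\in[0,\infty)$, then

$$c^2J(T,M)=T^{\max\{1,\ 3/2-2\nu\}+o(1)}.$$

In particular, $(1/4+o(1))\log_2T$ bits of memory are necessary and sufficient for $c^2\,\mathrm{Tr}(\mathcal I)=T^{1+o(1)}$.

*Proof:* The lower bound is Theorem 2. If $\nu<1/4$, apply Theorem 4 with a fixed $d$ such that $d/(4d+4)>\nu$. If $\nu\ge1/4$, use only $\lfloor T^{d/(4d+4)}\rfloor$ of the states. This gives the exponent $1+1/(2d+2)$ for every fixed $d$. ∎

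## V. Extension to Measured Consumption

We now allow the kernel at time $k$ to depend also on the current consumption $s_k$. The Fisher information matrix then depends on $s$. Following [1, Problem 4], the cost is $\mathcal J=\int\mathrm{Tr}(\mathcal I(s))p(s)\,\mathrm ds$ for a weight $p$.

*Assumption 1:* Each $s_k$ ranges over a closed interval. The density $\gamma(b|s)$ is twice continuously differentiable on the feasible pairs $(b,s)$, and vanishes when $b$ is on the boundary of its feasible set. The weight is $p(s)=\prod_kp_k(s_k)$, where each $p_k$, extended by zero, is a density on $\mathbb R$ with finite Fisher information $\phi_k$.

*Theorem 5:* Under Assumption 1, every such controller with $M$ states satisfies $\mathcal J\ge J(T,M)-\sum_k\phi_k$.

*Proof:* Assume that $\mathcal J$ is finite, and draw $s$ from $p$. Since $s_k$ is independent of the past, $(y_k,m_k)$ is then an $M$-state policy in the sense of Definition 1. Hence $\mathrm{Tr}\,F_b\ge J(T,M)$ for the marginal law of $b$.

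The pair $(s,x)$ has density $p(s)\gamma(s-x|s)$. Let $Y_j$ be its logarithmic derivative in $s_j$ at fixed $x$. Integration by parts gives $\mathbb E\,\partial_{e_j}g(b)=-\mathbb E\{g(b)Y_j\}$ for every test function $g$, so $F_b(e_j)\le\mathbb EY_j^2$.

The score of $x$ given $s$ has conditional mean zero, so it is orthogonal to the score of $p$. Thus $\mathbb EY_j^2=\phi_j+\int\mathcal I_{jj}(s)p(s)\,\mathrm ds$. Summing over $j$ proves the claim. ∎

*Remark 3:* Suppose that $c$ is fixed, the $\phi_k$ are bounded, and $M=o(T^{1/4})$. Theorems 2 and 5 then give $\mathcal J\ge(1-o(1))J(T,M)$. In this regime, measuring the current consumption does not compensate for a shortage of memory.

## VI. Numerical Example

The table evaluates the formulas for $c^2\,\mathrm{Tr}(\mathcal I)$ with $M=1$ and the hourly resolution used in [1].

| Horizon | Greedy policy [1] | Policy (8), at most | Any policy with $M=1$, at least |
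|---|---|---|---|
| Day ($T=24$) | $1.18\times10^4$ | $1.09\times10^4$ | $4.09\times10^2$ |
| Week ($T=168$) | $5.60\times10^5$ | $1.83\times10^5$ | $7.59\times10^3$ |
| Year ($T=8760$) | $1.51\times10^9$ | $6.53\times10^7$ | $2.85\times10^6$ |

Over a year, policy (8) reduces the trace by a factor of more than 23, with the same battery and no added memory.

## VII. Conclusions and Future Work

For an ideal battery whose controller has $M$ states and does not observe the consumption, the trace of the Fisher information is at least a constant times $T^{3/2}/(cM)^2$. For $M\le T^{1/4-\epsilon}$, this is attained up to a power of $\ln2M$ that depends only on $\epsilon$. These results concern the privacy measure of [1]. The lower bound does not by itself provide an estimator for the adversary, and the cost of computing the kernels in Theorem 4 is not counted. Future work can determine the exact constant for $M=1$, decide whether a logarithmic factor in (1) is necessary, and incorporate rate limits.
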